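# Label noise squares the sample complexity of entropy-based sample selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Many debiasing methods oversample the training samples that lack spurious cues. Oh et al. (2022) proposed finding these samples by predictive entropy. On a toy dataset with $d$ features, they proved that this works at every label noise rate below $1/2$, provided the model is the population risk minimizer. We ask how many training samples are needed. For the square loss, the cross-entropy and their own non-convex identification loss, the unregularized empirical minimizer satisfies their conclusion if and only if the sample size $N$ is at least of order $d^2$. For $d\ll N\ll d^2$ the test error vanishes, yet the selected set behaves like a random subset of each class. With weight decay we obtain two sharp thresholds and four phases. In two phases almost every selected sample is mislabeled, although the model fits a vanishing fraction of the wrong labels. The cost is governed by the derivative of the fitted margin with respect to the noise rate. For the hinge and absolute losses this derivative is zero, and we prove that $N\gg d$ suffices.

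## 1 Introduction

A classifier that relies on spurious cues fails on the groups where those cues are absent. A common remedy trains an *identification model*, uses it to find the *spurious-cue-free* (SCF) training samples, and oversamples them. Selecting by high loss (Liu et al., 2021) breaks down under label noise, because mislabeled samples also have high loss.

The END framework of Oh et al. (2022) selects by high predictive entropy instead. Their theorem says that the most uncertain samples of the population least-squares solution are SCF, whatever the noise rate. This model has never seen the label of any particular sample, so selection does not raise the noise rate either. For models trained on finite data, they name two requirements: noisy labels must not be memorized, and predictions must not be overconfident.

This leaves a question: **how large must the training set be before entropy selects what the theorem says it selects?** The answer is much larger than what classification requires, and the two requirements are not sufficient. When the classes are well separated, all fitted margins are close to one constant, and the entropy ranking is decided by the small deviations from it. Spurious cues produce deviations of order $d^{-1/2}$. The flipped labels of the *other* samples produce deviations of order $\sqrt{d/N}$. The two balance at $N\asymp d^2$.

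Our contributions are the following.

1. We find the exact sample threshold for entropy to identify SCF samples. It holds for a class of smooth, possibly non-convex losses, with weight decay (Theorem 1).
2. We find a second exact threshold, below which entropy selects mislabeled samples (Theorem 2).
3. We show that losses whose fitted margin does not move with the noise rate need only $N\gg d$ (Theorem 3).

## 2 Related works

**Uncertainty as a selection criterion: minority or noisy samples.** Oh et al. (2022) and Ahn and Yun (2022) use entropy to find minority samples while avoiding mislabeled ones. Li et al. (2026) report that mislabeled images keep a high entropy during training, and use this to detect them. Both behaviors occur in our phase diagram.

**High-dimensional classification: distribution of margins.** Mai and Liao (2019), building on the leave-one-out method of El Karoui et al. (2013), describe training margins for smooth convex losses by a signal term, a Gaussian term and a self-influence correction. Our margin law has these same three parts. Lyu et al. (2025) obtain training logit distributions for imbalanced classes, and El Firdoussi and Seddik (2024) obtain the test logit distribution of ridge regression with noisy labels.

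These distributional results assume $N\asymp d$ and bounded class separation. For the square loss, our first threshold can be guessed by formally letting the separation grow in such formulas. They do not prove it, because all three terms then vanish and are smaller than the stated errors.

Tsigler et al. (2025) allow large separation. They show that label flips can make a noise component dominate the minimum-norm interpolator, and they bound the classification error of overparameterized ridge regression. This is the closest precedent for our mechanism. We determine the joint law of training margins, cue scores and flips at the vanishing scale that decides the ranking.

**Tools.** The proofs use linearization of M-estimators in growing dimension (He and Shao, 2000) and the convexity argument of Pollard (1991). That a kink in the loss prevents estimation of class probabilities is due to Bartlett and Tewari (2007).

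## 3 Preliminary: the toy dataset and the identification model

**Data distribution.** We use the dataset of Oh et al. The true label $Z$ is uniform on $\{\pm1\}$. Given $Z$, the coordinates of $X\in\{\pm1\}^d$ are independent. Coordinate $j$ equals $1$ with probability $p_j$ if $Z=1$, and with probability $p'_j$ if $Z=-1$. The observed label is $Y=\omega Z$, where the independent sign $\omega$ equals $-1$ with probability $\eta\in[0,1/2)$. Put
$$\mu=p-p',\qquad S=|\mu|^2,$$
where $|\cdot|$ is the Euclidean norm.

The *spurious cue score* in class $z$ is $\Psi_z(x)=z\,\alpha_z\cdot x$ for a weight vector $\alpha_z$. The *rank* $R\in[0,1]$ of a sample is the distribution function of the score in its true class, evaluated at its own score. SCF samples are those of low rank.

We let $d\to\infty$ with $\eta$ and the loss fixed. The other parameters may depend on $d$.

**Assumption 1.** For fixed $\epsilon_0>0$ and $M\ge1$, we have $p,p'\in[\epsilon_0,1-\epsilon_0]^d$ and $S\to\infty$, and each $\alpha_{z,j}$ is $\mu_j$ times a number in $[1/M,M]$.

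Oh et al. assume $|\mu_j|\ge\epsilon_0$ for all $j$. In that case $S\asymp d$, and by compactness every score allowed in their formal theorem satisfies Assumption 1.

**Model hypothesis.** Given $N$ independent samples, the identification model $f(x)=\beta_0+\beta\cdot x$ is any global minimizer of
$$\frac1N\sum_{i=1}^N\ell\big(Y_if(X_i)\big)+\frac\lambda2|\beta|^2,\qquad\lambda\ge0. \tag{1}$$
Its predictive entropy is $H(\sigma(f(x)))$, where $H$ is the binary entropy and $\sigma$ is the logistic function. The selected set $D_\delta$ consists of the $\lfloor\delta N\rfloor$ training samples of highest entropy, that is, of smallest $|f(X_i)|$. Ties are broken arbitrarily.

**Assumption 2.** $\lambda/S\to0$ and $N(1+\lambda)/d\to\infty$.

For $\lambda=0$ this says only that $N\gg d$. With weight decay it also allows $N\ll d$.

**Definition 1 (regular loss).** Let $L(u)=(1-\eta)\ell(u)+\eta\ell(-u)$. A loss $\ell\ge0$ is *regular* if:

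- $\ell$ is $C^2$, $\ell''$ is bounded, and $\mathbb R$ splits into finitely many intervals on which $\ell$ is monotone;
- there is $m>0$ with $\inf_{|u-m|\ge x}L(u)>L(m)$ for all $x>0$;
- $h:=L''(m)>0$ and $\ell'(m)\le0$.

Put $\Delta=-\ell'(m)-\ell'(-m)$. The equation $L'(m)=0$ gives $\ell'(m)=-\eta\Delta$. For $0<\eta<1/2$, the following losses are regular with $\ell'(m)<0$.

| Loss | $\ell(u)$ | $m$ | $h$ | $\Delta$ |
|---|---|---|---|---|
| Square | $(1-u)^2/2$ | $1-2\eta$ | $1$ | $2$ |
| Cross-entropy | $\log(1+e^{-u})$ | $\log\frac{1-\eta}\eta$ | $\eta(1-\eta)$ | $1$ |
| END | $2\sigma(-u)+\gamma[\log2-H(\sigma(u))]$ | $2(1-2\eta)/\gamma$ | $\gamma\sigma'(m)$ | $4\sigma'(m)$ |

The last row is the identification loss of Oh et al.: the mean absolute error of the probabilities plus a confidence penalty of weight $\gamma>0$. Its entries follow from $L'(u)=\sigma'(u)(\gamma u-2(1-2\eta))$.

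## 4 Entropy-based selection from a finite training set

We first name the two properties that hold for the population model.

**Definition 2.** Selection is *informative* if for every $\epsilon\in(0,1/2)$ and every sufficiently small fixed $\delta>0$, with probability tending to one, at least a $1-\epsilon$ fraction of $D_\delta$ has rank $R_i\le\epsilon$. Selection is *noise-neutral* if for every fixed $\delta\in(0,1)$ the mislabeled fraction of $D_\delta$ tends to $\eta$ in probability.

Throughout our range of parameters, the identification model is a good classifier.

**Proposition 1.** *Under Assumptions 1 and 2, with a regular loss, a minimizer of (1) exists with probability tending to one. In probability, $N^{-1}\sum_i(Z_if(X_i)-m)^2\to0$, and $Zf(X)\to m$ on a fresh sample.*

So the test error for the true label vanishes, and the model fits a vanishing fraction of the flipped labels. With the cross-entropy, $\sigma(f(X))$ is also a consistent estimate of $\mathbb P[Y=1\mid X]$. Selection can fail nevertheless.

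**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\ell$ is regular with $\ell'(m)<0$. Let*
$$N_1=\frac{dS}{(1+\lambda)^2}.$$
*Selection is informative if and only if $\liminf N/N_1>0$.*

*If $N/N_1\to0$, then for all $\delta,\epsilon\in(0,1)$ the fraction of $D_\delta$ with $R_i\le\epsilon$ tends to $\epsilon$ in probability. More generally, fix any deterministic group $\mathcal G=\mathcal G_d\subseteq\{\pm1\}^d$ and any pair $(z,\omega)$. If $n$ selected samples have $(Z_i,\omega_i)=(z,\omega)$, then $n\,\mathbb P[X\in\mathcal G\mid Z=z]+o_P(N)$ of them lie in $\mathcal G$.*

Below $N_1$, therefore, selection enriches no prespecified group of non-vanishing mass within a class. In the setting of Oh et al. with $\lambda=0$, the threshold is $N_1\asymp d^2$.

**Theorem 2.** *Under the same hypotheses, let*
$$N_0=\min\Big\{d,\ \frac{d\sqrt S}{1+\lambda}\Big\}.$$
*Selection is noise-neutral if and only if $N/N_0\to\infty$. If $N/N_0\to0$ and $\delta<\eta/2$, the mislabeled fraction of $D_\delta$ tends to $1$ in probability.*

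The last conclusion is the failure that Oh et al. prove for *loss*-based selection in their Theorem 2.

**The four phases.** Let $S\asymp d$, $N\asymp d^a$ and $1+\lambda\asymp d^b$, with $0\le b<1$ and $a+b>1$. For small $\delta$, the selected set is as follows. Each entry gives an example of $(a,b)$.

| | $a>2-2b$ | $a<2-2b$ |
|---|---|---|
| $a>\min(1,\frac32-b)$ | SCF samples with noise rate $\eta$; $(2.1,\,0)$ | random within each class; $(1.5,\,0)$ |
| $a<\min(1,\frac32-b)$ | mislabeled SCF samples; $(0.5,\,0.9)$ | mislabeled samples, unrelated to the cues; $(0.9,\,0.3)$ |

The phases meet at $N=d$, $\lambda=\sqrt d$. As $b\uparrow1$, the exponent needed for the upper-left phase falls to $1/2$. In the lower-left phase, entropy finds SCF samples but keeps those whose labels are wrong.

**Where the thresholds come from.** Up to a class-dependent constant, the margin $Z_if(X_i)$ is a sum of three terms:

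- a cue term of size $S^{-1/2}$, positively correlated with the score;
- an independent Gaussian term of size $\sqrt{d/N}/(1+\lambda)$, caused by the other samples' flips;
- a downward shift of size $d/(N(1+\lambda))$ if sample $i$ is itself flipped.

Theorem 1 compares the first two terms. Theorem 2 compares the third with the other two. The formal statement, with exact constants, is Theorem 4 in Appendix A.

## 5 Selection with noise-insensitive losses

**The constant in the threshold.** Take $\lambda=0$, equal score weights, and $p_j=1-p'_j=p\neq1/2$ for all $j$. By Theorem 4, the Gaussian limit of margin and score has correlation
$$\rho=\Big(1+\mathcal V\,\frac{(2p-1)^2}{4p(1-p)}\,\frac{d^2}N\Big)^{-1/2},\qquad \mathcal V=\eta(1-\eta)\Big(\frac{\Delta}{hm}\Big)^2 .$$
Implicit differentiation of $L'(m)=0$ gives $\partial m/\partial\eta=-\Delta/h$. Hence
$$\mathcal V=\eta(1-\eta)\Big(\frac{\partial\log m}{\partial\eta}\Big)^2 .$$

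A loss thus pays according to how strongly its output responds to the noise rate. The END loss and the square loss both have $m\propto1-2\eta$. They share the constant $\mathcal V=4\eta(1-\eta)/(1-2\eta)^2$, whatever the confidence weight $\gamma$. For $p=3/4$ and $\eta=0.3$, reaching $\rho=0.9$ takes $N\approx7.5\,d^2$.

**Removing the cost.** This formula suggests using a loss for which $m$ does not move with $\eta$.

**Theorem 3.** *Suppose Assumption 1 holds, $\lambda=0$ and $N/d\to\infty$. Selection is informative and noise-neutral in each of the following cases:*

1. *$\ell$ is regular and $\ell'(m)=0$;*
2. *$\ell$ is convex and Lipschitz, and $L'(m-)<0<L'(m+)$ at some $m>0$.*

The first case contains the square and END losses with clean labels. The jump from $d$ to $d^2$ is therefore caused by label noise.

The second case contains the hinge loss $(1-u)_+$ and the absolute loss $|1-u|$ for every $\eta\in(0,1/2)$. Here $m=1$ and $L'(1-)=-(1-2\eta)$, while $L'(1+)$ equals $\eta$ and $1$ respectively. Neither loss requires knowledge of $\eta$. The absolute loss on the raw output is the one that Oh et al. use for regression.

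## 6 Discussion

Under label noise, an accurate model with consistent probabilities can still rank its training samples at random, or put the mislabeled ones first. The thresholds $N_1$ and $N_0$ say exactly when each failure occurs. Strong weight decay or a kinked loss avoids the quadratic cost.

The results are asymptotic and concern linear models with many weak cues, as does the theorem they extend. They do not cover $N(1+\lambda)=O(d)$, penalties of order $S$ or larger, a single dominant cue, or the posterior sampling used in END. We have not analyzed the model retrained on the oversampled data.

# Appendix

## A Formal theorems and proofs

- A.1 fixes notation, and A.2 gives two basic lemmas.
- A.3 locates the empirical minimizer and proves Proposition 1.
- A.4 states the margin theorem, and A.5 reduces Theorems 1 and 2 to it.
- A.6 proves the margin theorem.
- A.7 proves Theorem 3.

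### A.1 Notations

Positive constants $c,C$, and those hidden in $\asymp$ and $O(\cdot)$, do not depend on $d$. We write $\Phi$ for the standard normal distribution function and $\Phi_\rho$ for the bivariate one with correlation $\rho$.

**Features.** Write $X=\bar x+Z(\mu+\xi)$ with $\bar x=p+p'-\mathbf 1$. Given $Z=z$, the coordinates of $\xi$ are independent, centered and bounded by $2$. Their covariance $\Sigma_z$ is diagonal with entries in $[c,1]$. Put
$$\Sigma=\tfrac12(\Sigma_++\Sigma_-),\qquad\|v\|_z^2=v^\top\Sigma_zv,\qquad T=\alpha_Z\cdot\xi/\|\alpha_Z\|_Z .$$
Since $|\mu_j|\le1$, a unit vector with coordinates comparable to those of $\mu/\sqrt S$ has all coordinates $O(S^{-1/2})$. The Lindeberg central limit theorem applies to such vectors. In particular, $R=\Phi(T)+o(1)$ uniformly.

**Margins.** Write $f(x)=b+\beta\cdot(x-\bar x)$ and $b_z=zb+\beta\cdot\mu-m$. The margin with respect to the true label is
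$$u_i:=Z_if(X_i)=m+b_{Z_i}+\beta\cdot\xi_i=m+\varphi\cdot W_i,$$
where $\varphi=(b_+,b_-,\beta)$ and $W=(\mathbf 1_{Z=1},\mathbf 1_{Z=-1},\xi)$. The parameter $\varphi$ ranges over the hyperplane
$$\beta\cdot\mu=m+\tfrac12(b_++b_-). \tag{2}$$
For fixed $\varphi$ we have $\mathbb E(\varphi\cdot W)^2\asymp|\varphi|^2$. By Hoeffding's inequality, $\varphi\cdot W$ has sub-Gaussian norm at most $C|\varphi|$.

**Cells.** A *cell* is a pair $k=(z,\omega)$ of positive probability $\pi_k$. Let $I_k$ be its set of sample indices and $\bar u_k$ the mean of $u_i$ over $I_k$. Assumption 2 and $S\le d$ give $N\to\infty$, so $|I_k|/N\to\pi_k$ in probability.

On $\mathbb R^N$ let $\|v\|_N^2=N^{-1}\sum_iv_i^2$. Let $P$ be the orthogonal projection onto vectors that are constant on cells, and let $Q=I-P$. Let $\Xi$ be the matrix with rows $\xi_i^\top$.

**Scales.** Put
$$s=S^{-1/2},\qquad t=\frac{\sqrt{d/N}}{1+\lambda},\qquad q=\frac d{N(1+\lambda)},\qquad\Gamma=1+\sqrt{d/N}.$$
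Convergence in probability can be checked along subsequences. We may therefore assume one of two cases:

- **(B)** $\lambda$ is bounded, and so $N/d\to\infty$.
- **(U)** $\lambda\to\infty$, and so $\Gamma^2/\lambda\to0$.

### A.2 Basic lemmas

We use two standard results (Vershynin, 2018, Theorems 4.4.5 and 8.3.23). An $N\times d$ matrix with independent, centered, uniformly bounded entries has operator norm $O_P(\sqrt N+\sqrt d)$. Over a class of sets of VC dimension $v$, empirical frequencies deviate from probabilities by $O_P(\sqrt{v/N})$ uniformly.

**Lemma 1.** (i) *Uniformly in $x$ and $v$, we have $\|\Xi x\|_N\le O_P(\Gamma)|x|$ and $|N^{-1}\Xi^\top v|\le O_P(\Gamma)\|v\|_N$.*

*If $N/d\to\infty$, the following also hold.*

(ii) *Let $F$, possibly depending on $d$, satisfy $F(\omega,0)=0$ and $|F(\omega,r)-F(\omega,r')|\le C(1+|r|+|r'|)|r-r'|$. For each fixed $K$,*
$$\sup_{|\varphi|\le K}\Big|\frac1N\sum_iF(\omega_i,\varphi\cdot W_i)-\mathbb EF(\omega,\varphi\cdot W)\Big|=o_P(1).$$

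(iii) *If a random vector $\chi$ has $|\chi_i|\le C$ and $\|\chi\|_N=o_P(1)$, then $\sup_{|\varphi|\le1}N^{-1}\sum_i\chi_i^2(\varphi\cdot W_i)^2=o_P(1)$.*

*Proof.* For (i), apply the operator norm bound conditionally on the labels.

For (ii), the summands are uniformly sub-exponential. At a fixed $\varphi$, Bernstein's inequality bounds the probability of a fixed deviation by $2e^{-cN}$. An $\varepsilon$-net of the ball has $e^{O(d)}$ points, so the convergence is uniform on the net. By (i) and Cauchy–Schwarz, both the average and the expectation are $O_P(1)$-Lipschitz in $\varphi$. Let $\varepsilon\to0$.

For (iii), use $|\chi_ir|\le K|\chi_i|+C(|r|-K)_+$. Apply (ii) to $F=(|r|-K)_+^2$, whose expectation is at most $C/K^2$. Let $K\to\infty$. ∎

**Lemma 2.** *Let $A$ be a deterministic diagonal matrix with entries $\asymp1+\lambda$, and condition on all $(Z_i,\omega_i)$.*

(i) *The variables $\xi_i^\top A^{-1}\xi_j$ with $i<j$ are centered and uncorrelated. These variables, and the variables $\xi_i^\top A^{-1}\xi_i$, have variance at most $CNt^2$.*

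(ii) *For $g_k=N^{-1}\sum_{j\in I_k}\xi_j$,*
$$|A^{-1}g_k|+\|Q\Xi A^{-1}g_k\|_N=O_P(t),\qquad\|\Xi A^{-1}g_k\|_N=O_P(t+q).$$

*Proof.* For two distinct pairs, some index occurs only once, so the product has mean zero. Each variable in (i) is a sum of $d$ independent terms bounded by $C/(1+\lambda)$, and $d/(1+\lambda)^2=Nt^2$. This proves (i).

For (ii), $\mathbb E|A^{-1}g_k|^2\le Ct^2$ by independence. By (i), the $i$th coordinate of $\Xi A^{-1}g_k$ equals $\mathbf 1_{i\in I_k}\operatorname{tr}(A^{-1}\Sigma_z)/N$ plus a term of mean square at most $Ct^2$. The first part is $O(q)$ and is annihilated by $Q$. ∎

### A.3 Empirical risk minimization on the toy dataset

Proposition 1 follows at once from the next lemma.

**Lemma 3.** *Under the hypotheses of Proposition 1, a minimizer exists with probability tending to one, and $|\varphi|+\|\Xi\beta\|_N=o_P(1)$ uniformly over minimizers.*

*Proof.* The point $\varphi^\circ=(0,0,m\mu/S)$ satisfies (2). Its margins have $\|u-m\|_N=O_P(s)$, and its penalty is $O(\lambda/S)$. Its objective is therefore $L(m)+o_P(1)$.

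Let $\mathcal K$ be the closed set of feasible points whose objective is no larger. It suffices to prove the bound uniformly on $\mathcal K$, since $\mathcal K$ is then compact with probability tending to one.

Let $\ell_K=\min(\ell,K)$, and define $L_K$ from $\ell_K$ as $L$ is defined from $\ell$. Choose $K$ so large that $L_K\ge\min(L,L(m)+1)$. Then $L_K\ge L(m)$, with a positive gap outside each neighborhood of $m$. Also $\ell_K$ is Lipschitz, because a nonnegative function satisfies $(\ell')^2\le2\ell\sup|\ell''|$.

*Case (U).* On $\mathcal K$ we have $\lambda|\beta|^2=O_P(1)$. Hence $|\beta|^2+\|\Xi\beta\|_N^2=O_P(\Gamma^2/\lambda)=o_P(1)$. The objective is then at least $\frac12\sum_zL_K(m+b_z)-o_P(1)$. This forces $b_\pm=o_P(1)$.

*Case (B).* The sets $\{(\omega,W):\ell(\omega(m+\varphi\cdot W))>y\}$ are Boolean combinations of a bounded number of halfspaces. They form a class of VC dimension $O(d)$. Integrating the VC bound over $y\in[0,K]$ gives, uniformly on $\mathcal K$,
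$$\mathbb E_WL_K(m+\varphi\cdot W)\le L(m)+o_P(1).$$
Thus $\mathbb P_W[|\varphi\cdot W|\ge x]=o_P(1)$ for every $x>0$. The Paley–Zygmund inequality gives $\mathbb P_W[|\varphi\cdot W|\ge c|\varphi|]\ge c$. Hence $|\varphi|=o_P(1)$, and Lemma 1(i) bounds $\|\Xi\beta\|_N$. ∎

### A.4 The margin theorem

For a regular loss, put
$$A=h\Sigma+\lambda I,\qquad w=\frac{m\,A^{-1}\mu}{\mu^\top A^{-1}\mu},$$
$$s_z=\|w\|_z,\qquad t_z^2=\frac{\Delta^2\eta(1-\eta)}N\operatorname{tr}(\Sigma_zA^{-1}\Sigma A^{-1}),\qquad q_z=\frac\Delta N\operatorname{tr}(\Sigma_zA^{-1}),$$
$$\nu_z=\sqrt{s_z^2+t_z^2},\qquad\rho_z=\frac{w^\top\Sigma_z\alpha_z}{\nu_z\|\alpha_z\|_z}.$$

**Theorem 4.** *Under the hypotheses of Theorem 1, every cell $k=(z,\omega)$ satisfies*
$$\sup_{x,y}\Big|\frac{\#\{i\in I_k:\ u_i\le\bar u_k+\nu_zx,\ T_i\le y\}}{|I_k|}-\Phi_{\rho_z}(x,y)\Big|=o_P(1), \tag{3}$$
*and each class satisfies*
$$\bar u_{(z,+)}-\bar u_{(z,-)}=q_z+o_P(\nu_z+q_z). \tag{4}$$
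*If $N/N_1\to0$, then for every deterministic $\mathcal G$, (3) also holds with "$T_i\le y$" replaced by "$X_i\in\mathcal G$" and $\Phi_{\rho_z}(x,y)$ replaced by $\Phi(x)\,\mathbb P[X\in\mathcal G\mid Z=z]$.*

Each $w_j$ is $\mu_j/S$ times a positive factor of order one. Also $\ell'(m)<0$ forces $\eta,\Delta>0$. Therefore $s_z\asymp s$, $t_z\asymp t$ and $q_z\asymp q$, which gives
$$\rho_z\asymp\Big(1+\frac{N_1}N\Big)^{-1/2},\qquad\frac{q_z}{\nu_z}\asymp\min\Big\{\frac{d\sqrt S}{N(1+\lambda)},\sqrt{\frac dN}\Big\}. \tag{5}$$
Along any subsequence, $q_z/\nu_z$ tends to $0$ or to $\infty$ exactly when $N_0/N$ does.

### A.5 A reduction: Theorems 1 and 2 from Theorem 4

Let $\tau=\max_{i\in D_\delta}|u_i|$. Then $\{i:|u_i|<\tau\}\subseteq D_\delta\subseteq\{i:|u_i|\le\tau\}$. Only $o_P(N)$ margins are negative, by Lemma 3. Only $o_P(N)$ margins equal $\tau$, by (3). So $D_\delta$ differs from $\{i:u_i\le\tau\}$ in $o_P(N)$ indices.

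Put $x_k=(\tau-\bar u_k)/\nu_z$ and $y=\Phi^{-1}(\epsilon)$. Since (3) is uniform, it applies at the random point $x_k$:
$$\frac{|D_\delta\cap I_k|}N=\pi_k\Phi(x_k)+o_P(1),\qquad\frac{\#\{i\in D_\delta\cap I_k:R_i\le\epsilon\}}N=\pi_k\Phi_{\rho_z}(x_k,y)+o_P(1). \tag{6}$$
In particular,
$$\sum_k\pi_k\Phi(x_k)=\delta+o_P(1). \tag{7}$$

**Proof of Theorem 1.** Suppose $\liminf N/N_1>0$. By (5), $\rho_z\ge\rho_0$ for some $\rho_0>0$. Choose $x_0<0$ with $y-\rho_0x_0\ge\Phi^{-1}(1-\epsilon/2)$.

Given that the first coordinate of the Gaussian pair is $x\le x_0$, the second has mean $\rho_zx\le\rho_0x_0$ and variance at most one. It is at most $y$ with probability at least $1-\epsilon/2$. Hence
$$\Phi_{\rho_z}(x,y)\ge(1-\epsilon/2)\Phi(x)\qquad\text{for }x\le x_0.$$
If $\delta<\Phi(x_0)\min_k\pi_k$, then (7) gives $x_k\le x_0$ for all $k$ with probability tending to one. Summing (6) over cells shows that selection is informative.

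If $N/N_1\to0$, then $\rho_z\to0$, so $\Phi_{\rho_z}(x,y)\to\epsilon\Phi(x)$ uniformly. By (6), the fraction of $D_\delta$ with $R_i\le\epsilon$ tends to $\epsilon$. The claim about $\mathcal G$ follows in the same way from the last part of Theorem 4. Applied along a subsequence, this rules out informativeness whenever $\liminf N/N_1=0$. ∎

**Proof of Theorem 2.** By (6) and (7), the mislabeled fraction of $D_\delta$ is
$$\eta+\frac{\eta(1-\eta)}{2\delta}\sum_z\big[\Phi(x_{(z,-)})-\Phi(x_{(z,+)})\big]+o_P(1). \tag{8}$$
By (4),
$$x_{(z,-)}-x_{(z,+)}=(1+o_P(1))\,q_z/\nu_z+o_P(1).$$
If $N/N_0\to\infty$, this gap tends to zero, and (8) gives noise-neutrality.

Otherwise, along a subsequence, the gap exceeds a constant $c>0$ in both classes with probability tending to one. Take $\delta<\eta/2$. By (7), $\Phi(x_{(z,-)})\le2\delta/\eta+o_P(1)$ for both classes, and $\Phi(x_{(z,-)})\ge\delta-o_P(1)$ for at least one. For that class $x_{(z,-)}$ lies in a fixed compact interval, so its bracket in (8) is bounded away from zero. The other bracket is nonnegative. Thus selection is not noise-neutral.

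If $N/N_0\to0$, the gap diverges while $x_{(z,-)}$ stays bounded above. Hence $\Phi(x_{(z,+)})\to0$, and only $o_P(N)$ correctly labeled samples are selected. ∎

### A.6 Proof of Theorem 4

Let $B_i=\mathbf 1_{\omega_i=-1}$. From $\ell'(m)=-\eta\Delta$ and the definition of $\Delta$,
$$a_i:=\omega_i\ell'(\omega_im)=\Delta(B_i-\eta).$$
These variables are centered and independent of the features. Write $a_k$ for their value on cell $k$, and put $g=N^{-1}\sum_ia_i\xi_i=\sum_ka_kg_k$.

The shift $q$ can be much larger than the spread $s+t$ within a cell, so we control errors in two norms. For $\Pi\in\{Q,I\}$ define
$$|x|_\Pi=|x|+\|\Pi\Xi x\|_N,\qquad r_Q=s+t,\qquad r_I=s+t+q .$$

**Lemma 4.** *For both choices of $\Pi$, $\ |\beta-w+A^{-1}g|_\Pi=o_P(r_\Pi)$.*

We first derive Theorem 4 from this expansion, and then prove the expansion.

#### A.6.1 Theorem 4 assuming Lemma 4

Define
$$V_i=w\cdot\xi_i-\frac1N\sum_{j\ne i}a_j\,\xi_j^\top A^{-1}\xi_i .$$
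By Lemma 2(i),
$$\xi_i\cdot(w-A^{-1}g)=V_i-q_{Z_i}(B_i-\eta)+\text{a term of mean square }O(t^2/N).$$
The same lemma shows that each cell average of $V$ is $O_P((s+t)/\sqrt N)$.

Lemma 4 with $\Pi=I$ now gives
$$\bar u_{(z,\omega)}=m+b_z-q_z(\mathbf 1_{\omega=-1}-\eta)+o_P(r_I),$$
which proves (4). With $\Pi=Q$ it gives $\|Qu-V\|_N=o_P(s+t)$. Since $\Phi_\rho$ is Lipschitz, it suffices to prove (3) with $V_i$ in place of $u_i-\bar u_k$.

Pass to a subsequence on which $s_z/\nu_z$ and the correlation of $w\cdot\xi$ with $T$ in class $z$ converge. Condition on samples $1$ and $2$ lying in cell $k$. For $i=1,2$,
$$V_i=w\cdot\xi_i-U_i+O_P(t/\sqrt N),\qquad U_i=\frac1N\sum_{j\ge3}a_j\,\xi_j^\top A^{-1}\xi_i .$$
Given $\xi_1,\xi_2$, the pair $(U_1,U_2)$ is a sum of independent centered vectors. Its covariance entries are
$$\Delta^2\eta(1-\eta)\,\frac{N-2}{N^2}\;\xi_i^\top A^{-1}\Sigma A^{-1}\xi_{i'}=t_z^2\big(\mathbf 1_{i=i'}+o_P(1)\big),$$
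by Chebyshev's inequality over the $d$ independent coordinates. Since $|A^{-1}\xi_i|\le C\sqrt d/(1+\lambda)$ and $\xi_j$ is sub-Gaussian, the third absolute moments sum to $O(t^3/\sqrt N)$.

By Lyapunov's theorem, the conditional law of $(U_1,U_2)/t_z$ given $\xi_1,\xi_2$ tends in probability to $\mathcal N(0,I_2)$. The two pairs $(w\cdot\xi_i/s_z,T_i)$ are independent and asymptotically Gaussian by Lindeberg's theorem. Consequently $(V_1/\nu_z,T_1)$ and $(V_2/\nu_z,T_2)$ converge to independent standard Gaussian pairs with correlation $\lim\rho_z$.

By exchangeability, $N^{-1}\#\{i\in I_k:V_i\le\nu_zx,\ T_i\le y\}$ has mean $\pi_k\Phi_{\rho_z}(x,y)+o(1)$ and variance $o(1)$. Monotonicity in $x,y$ and continuity of the limit make the convergence uniform. This proves (3).

If $N/N_1\to0$, then $s/t\to0$ and $V_i/\nu_z=-U_i/t_z+o_P(1)$. The event $X_i\in\mathcal G$ is determined by $\xi_i$, on which we conditioned. The same mean and variance computation proves the last statement. ∎

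#### A.6.2 Proof of Lemma 4

**Step 1: linearization around the cell means.** Let $\psi_i=\omega_i\ell'(\omega_iu_i)$. Differentiating (1) in $\beta$ with $b$ fixed gives
$$N^{-1}\Xi^\top\psi+\lambda\beta\in\mathbb R\mu .$$
For $i\in I_k$ with $k=(z,\omega)$, the mean value theorem gives
$$\psi_i=\bar a_k+h_i(Q\Xi\beta)_i,\qquad\bar a_k=\omega\ell'(\omega\bar u_k),$$
where $h_i$ is a value of $\ell''$ between $\omega\bar u_k$ and $\omega u_i$.

Put $h_i^0=\ell''(\omega_im)$. By Lemma 3, $\bar a_k-a_k=o_P(1)$. Since $\ell''$ is bounded and continuous, Lemma 3 also gives $N^{-1}\sum_i(h_i-h_i^0)^2=o_P(1)$.

Add $h\Sigma\beta$ to the stationarity relation and multiply by $A^{-1}$. For some scalar $\kappa$,
$$\beta=\kappa w-A^{-1}g+e',\qquad e'=A^{-1}e-\sum_k(\bar a_k-a_k)A^{-1}g_k, \tag{9}$$
where $e=h\Sigma\beta-N^{-1}\Xi^\top\operatorname{diag}(h_i)\,Q\Xi\beta$.

**Step 2: the error $e$.** We claim that
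$$|A^{-1}e|_I=o_P(1)\,|\beta|_Q. \tag{10}$$
In case (U), Lemma 1(i) gives $|e|\le O_P(\Gamma)|\beta|_Q$. A second application gives $|A^{-1}e|_I\le O_P(\Gamma^2/\lambda)|\beta|_Q$, as required.

In case (B), $\Gamma$ is bounded, so it suffices to show $|e|=o_P(|\beta|)$. Write
$$e=\Big(h\Sigma-\frac1N\sum_ih_i^0\xi_i\xi_i^\top\Big)\beta+\frac1N\Xi^\top\operatorname{diag}(h_i^0-h_i)\,\Xi\beta+\frac1N\Xi^\top\operatorname{diag}(h_i)\,P\Xi\beta .$$

- The first term is $o_P(|\beta|)$ by Lemma 1(ii) with $F=\ell''(\omega m)r^2$, since $\mathbb Eh_i^0=h$.
- The second term is $o_P(|\beta|)$ by Lemma 1(i) and (iii).
- Each cell average of the $\xi_i$ has norm $O_P(\sqrt{d/N})$. Hence $\|P\Xi\beta\|_N=o_P(|\beta|)$, and Lemma 1(i) bounds the third term.

This proves (10). Together with Lemma 2(ii) and $|\cdot|_Q\le|\cdot|_I$, it yields
$$|e'|_\Pi=o_P(|\beta|_\Pi+r_\Pi). \tag{11}$$

**Step 3: the scalar $\kappa$.** We have $w\cdot\mu=m$. By (2) and Lemma 3, $\beta\cdot\mu=m+o_P(1)$. Taking the inner product of (9) with $\mu$ gives
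$$|\kappa-1|\le o_P(1)+C|\mu^\top A^{-1}g|+C\sqrt S\,|e'| .$$
Second moments give $\mu^\top A^{-1}g=O_P(t\sqrt{S/d})$ and $|w|_I=O_P(s)$. By (11), the remainder $\zeta=\beta-w+A^{-1}g=(\kappa-1)w+e'$ therefore satisfies
$$|\zeta|_\Pi=o_P(|\beta|_\Pi+r_\Pi).$$
By Lemma 2(ii), $|\beta|_\Pi\le|\zeta|_\Pi+O_P(r_\Pi)$. Absorbing $|\zeta|_\Pi$ into the left side proves the lemma. ∎

### A.7 Proof of Theorem 3

#### A.7.1 A reduction

It suffices to find a deterministic $w$, with each $w_j$ equal to $\mu_j/S$ times a positive factor of order one, such that
$$b_\pm=o_P(1),\qquad|\beta-w|=o_P(s). \tag{12}$$
Indeed, Lemma 1(i) then gives $u_i=m+b_{Z_i}+w\cdot\xi_i$ up to $o_P(s)$ in $\|\cdot\|_N$. In particular $\|u-m\|_N=o_P(1)$.

The pairs $(w\cdot\xi_i,T_i)$ are independent across samples. Lindeberg's theorem and the law of large numbers give (3) and (4) with $\nu_z=\|w\|_z$, $q_z=0$ and $\rho_z\ge c$. The arguments of A.5 then give informativeness and noise-neutrality. When $\eta=0$, (4) is not needed and noise-neutrality is trivial.

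#### A.7.2 The case $\ell'(m)=0$

Here $\eta\Delta=0$, so all $a_i$ vanish and $g=0$. By the mean value theorem and Lemma 3, $\psi_i=h_i'\,\varphi\cdot W_i$ with $h_i'$ bounded and $N^{-1}\sum_i(h_i'-h_i^0)^2=o_P(1)$.

Stationarity in the feasible direction $\varphi-\varphi^\circ$ gives
$$\frac1N\sum_ih_i'(\varphi\cdot W_i)^2=\frac1N\sum_ih_i'(\varphi\cdot W_i)(\varphi^\circ\cdot W_i).$$
By Lemma 1, the left side is at least $(c-o_P(1))|\varphi|^2$ and the right side is $O_P(s|\varphi|)$. Hence $|\varphi|=O_P(s)$, and so $\bar a_k=O_P(s)$.

The proofs of (9) and (10) did not use the sign of $\ell'(m)$. Since $t+q\to0$, they now give $|e'|_I=o_P(|\beta|_I+s)$. Step 3 of A.6.2 with $g=0$ yields $|\beta-w|_I=o_P(s)$ for the vector $w$ of A.4. This proves (12).

#### A.7.3 The case of a kink

Put $\kappa_+=L'(m+)$ and $\kappa_-=-L'(m-)$, both positive. Let $\varrho(r)=\kappa_+\max(r,0)+\kappa_-\max(-r,0)$.

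**Step 1: rescaling.** Write $\varphi=s\theta$ with $\theta=(\theta_+,\theta_-,v)$, and let $\hat\mu=s\mu$. The constraint (2) becomes $v\cdot\hat\mu=m+s(\theta_++\theta_-)/2$. Minimizing (1) is equivalent to minimizing the convex function
$$J_N(\theta)=\frac1{sN}\sum_i\big[\ell(\omega_i(m+s\,\theta\cdot W_i))-\ell(\omega_im)\big].$$
The quotient $(L(m+sr)-L(m))/s$ is bounded by $C|r|$ and tends to $\varrho(r)$ locally uniformly. With Lemma 1(ii), this gives
$$J_N(\theta)=J(\theta)+o_P(1),\qquad J(\theta):=\mathbb E\varrho(\theta\cdot W), \tag{13}$$
uniformly on bounded sets.

**Step 2: a candidate minimizer.** Let $v^*$ minimize $\|v\|_++\|v\|_-$ subject to $v\cdot\hat\mu=m$. This is the direction of the minimax probability machine (Lanckriet et al., 2002). Comparison with $m\hat\mu$ shows that $n_z:=\|v^*\|_z\asymp1$. The Lagrange condition is
$$\Big(\frac{\Sigma_+}{n_+}+\frac{\Sigma_-}{n_-}\Big)v^*=\frac{n_++n_-}m\,\hat\mu. \tag{14}$$
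So $v_j^*$ is $\hat\mu_j$ times a positive factor of order one, and $\max_j|v_j^*|=O(s)$.

Let $G$ be standard normal. Choose $x_*$ with $\Phi(x_*)=\kappa_-/(\kappa_++\kappa_-)$, so that $\mathbb E\varrho'(x_*+G)=0$. Put $\theta^*=(x_*n_+,\,x_*n_-,\,v^*)$.

**Step 3: strict growth.** Let $\vartheta=(\vartheta_+,\vartheta_-,y)$ be any deterministic sequence of fixed positive norm with $y\cdot\hat\mu\to0$. We claim that
$$\liminf\,[J(\theta^*+\vartheta)-J(\theta^*)]>0. \tag{15}$$
For each class write $y=e_zv^*+y_z$ with $y_z^\top\Sigma_zv^*=0$. By (14), $\sum_ze_zn_z\to0$. From any subsequence, extract a further one on which $\vartheta_z,e_z,n_z$ converge and on which, given $Z=z$,
$$(v^*\cdot\xi,\ y_z\cdot\xi)\Rightarrow(n_zG,\ U_z).$$
Moments converge as well, by sub-Gaussianity. In particular $\mathbb EU_z=0$.

The variables $G$ and $U_z$ are independent. To see this, consider the $O(1/s)$ coordinates with $|y_{z,j}|>\sqrt s$. They carry $O(s)$ of the squared norm of $v^*$, and they are independent of the other coordinates. On the other coordinates, both coefficient vectors are uniformly small and the covariance of the two sums tends to zero. By Lindeberg's theorem, those two sums tend to independent Gaussians.

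Put $G_z=n_z(x_*+G)$ and $E_z=\vartheta_z+e_zn_zG+U_z$, using the limiting values of the constants. The difference in (15) tends to $\frac12\sum_z\mathbb E[\varrho(G_z+E_z)-\varrho(G_z)]$. Almost surely,
$$\varrho(G_z+E_z)-\varrho(G_z)=\varrho'(G_z)E_z+(\kappa_++\kappa_-)\,|G_z+E_z|\,\mathbf 1_{G_z(G_z+E_z)<0}.$$
The expectations of the first terms sum to $\mathbb E[G\varrho'(x_*+G)]\sum_ze_zn_z=0$. The limit is therefore nonnegative. It is zero only if $G_z(G_z+E_z)\ge0$ almost surely in both classes.

Suppose this is so, and write
$$G_z+E_z=(1+e_z)G_z+(\vartheta_z-e_zn_zx_*+U_z).$$
The last bracket is independent of $G_z$, and $G_z$ takes arbitrarily small values of both signs with positive probability. Hence the bracket vanishes almost surely. This gives $U_z=0$ and $\vartheta_z=e_zn_zx_*$.

Convergence of second moments then gives $|y_z|\to0$. Since $y\cdot\hat\mu\to0$ and $v^*\cdot\hat\mu=m$, we get $e_z=0$. Thus $|\vartheta|\to0$, a contradiction. This proves (15).

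**Step 4: conclusion.** Adding a multiple of $\hat\mu$ of size $O(s)$ to $v^*$ turns $\theta^*$ into a feasible point $\theta^\circ$. Fix $r>0$. Every feasible $\theta$ with $|\theta-\theta^\circ|=r$ has $(v-v^\circ)\cdot\hat\mu=O(s)$.

Since $J$ is $C$-Lipschitz, (15) shows that the infimum of $J(\theta)-J(\theta^\circ)$ over this sphere has a positive limit inferior. By (13), $J_N(\theta)>J_N(\theta^\circ)$ on the whole sphere with probability tending to one. By convexity, minimizers then exist and all lie inside the sphere.

As $r$ is arbitrary, $|\theta-\theta^*|=o_P(1)$. This is (12) with $w=sv^*$, and Theorem 3 follows. ∎
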